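# How Many Deployments Does It Take? A Quadratic Threshold for Performative Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

When data reacts to a model, finding the performatively optimal parameters costs both model deployments and samples. We study how these costs trade off when the performative loss is convex in $d$ parameters and the distribution map is otherwise arbitrary. We prove that there is a threshold at $d^2$ deployments, up to logarithmic factors. Below it, we determine the minimax sample complexity. For smooth losses and $T\gtrsim d/\sqrt\varepsilon$ deployments, accuracy $\varepsilon$ takes $\tilde\Theta(d^2/\varepsilon^3+d^3/(T\varepsilon^4))$ samples. For Lipschitz losses and $T\gtrsim d/\varepsilon^2$, it takes $\tilde\Theta(d^2/\varepsilon^4)$. Above the threshold, the parametric rate becomes attainable: $\tilde O(d^2)$ deployments and $\tilde O(d^4/\varepsilon^2)$ samples suffice for every bounded convex performative loss on every convex body.

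## 1 Introduction

A deployed model can change the population on which it is evaluated. Prices change demand, and lending rules change how applicants behave. In this *performative* setting [PZMH20], a model should be judged by its loss on the distribution that it induces.

Izzo, Ying and Zou [IYZ21] proposed minimizing this loss directly, using performative gradient descent (PerfGD). They measured efficiency by the number of deployments, because replacing a model usually costs more than observing it for longer. Their guarantee covers one parameter and a Gaussian distribution map. They left open nonparametric maps, high dimensions, and better estimation of the population's response.

These questions lead to a conflict between two resources. A method which deploys few models needs accurate derivatives. Accurate derivatives call for small finite differences, and small differences take many samples to detect. Methods from bandit convex optimization use samples efficiently, but change the model after every observation. We ask how many deployments are needed before samples can be used efficiently, and what it costs to have fewer.

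### 1.1 Our contributions

Let $T$ be the number of deployments and $N$ the total number of samples. We prove the following bounds on $N$, with logarithmic factors omitted.

| Deployments | Convex performative loss | Samples |
|---|---|---|
| $d/\sqrt\varepsilon\lesssim T\ll d^2$ | smooth | $d^2/\varepsilon^3+d^3/(T\varepsilon^4)$, necessary and sufficient |
| $d/\varepsilon^2\lesssim T\ll d^2$ | Lipschitz | $d^2/\varepsilon^4$, necessary and sufficient |
| $d^2\lesssim T\lesssim d^3$ | bounded | $d^6/(T\varepsilon^2)$ suffice |

The lower bounds apply to all adaptive randomized algorithms with $T\ll d^2$. Hence $\tilde\Theta(d^2)$ deployments are necessary and sufficient for a sample bound of the form $\mathrm{poly}(d)/\varepsilon^2$.

The last row has two limitations. It is information-theoretic, and our algorithm is not computationally efficient. We also do not show that its power of $d$ is optimal.

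### 1.2 Related work

Miller et al. [MPZ21] give conditions under which the performative loss is convex. Regret relative to the performative optimum is studied in [JZM22, CTHL23]. Farina and Perdomo [FP26] reduce the number of deployments needed for stability, a different goal from optimality.

Since a deployment gives a noisy value of the performative loss, zeroth-order methods apply. Gradient estimation gives $d^2/\varepsilon^4$ samples for Lipschitz losses and $d^2/\varepsilon^3$ for smooth losses [FKM05, ST11]. Online Newton methods give $\tilde O(d^3/\varepsilon^2)$, with a new query point for each sample [LG23, FHLM24]. A recent preprint announces a subcubic bound [Pre27]. We do not improve these results when deployments are free. In that setting, with Gaussian noise, Rajaraman and Han [RH26] prove a lower bound of order $\min\{d^{5/2}/\varepsilon^2,d^2/\varepsilon^4\}$. Our hard instances start from their hidden tube. We add an argument which limits what few deployments can reveal, and a multiscale random field which produces the term $d^3/(T\varepsilon^4)$.

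With nearly exact values, $\tilde O(d^2)$ evaluations suffice [LSV18]; see [ZZQL26] for exact-value lower bounds. The annealing method of [BLNR15] tolerates noise but queries $\tilde O(d^{4.5})$ points. To our knowledge, neither the tight trade-off above nor the last row of the table was known.

Our upper bound borrows the use of minimax duality from [BDKP15]. Its main probabilistic lemma is an adaptive relative of $\ell_1$ row sampling [CP15]. The proof of that lemma combines tangent sequences [RST15] with the idea of encoding a predictor by its mistakes [BPS09].

Section 2 gives the framework and Section 3 the algorithm. Section 4 states the results, Section 5 applies them, and Section 6 concludes. Proofs are in the appendices.

## 2 Setup and notation

- $\Theta\subset\mathbb R^d$ is a known convex body of model parameters.
- $\mathcal D(\theta)$ is the unknown distribution induced by deploying $\theta$.
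- $\ell(z;\theta)\in[0,1]$ is the loss. The performative loss $\mathcal L(\theta)=\mathbb E_{\mathcal D(\theta)}\ell(z;\theta)$ is assumed convex.
- In the *Lipschitz class*, $\Theta$ is the unit ball and $\mathcal L$ is $1$-Lipschitz. In the *smooth class*, $\Theta$ is the unit ball and $\nabla\mathcal L$ is $1$-Lipschitz. In both, $\mathcal L$ has a minimizer of norm at most $1/2$.
- $\lambda=\log(d/\varepsilon)$. The notation $O(\cdot)$ hides universal constants, and $\tilde O(\cdot)$ also hides powers of $\lambda$. We write $\|x\|_P^2=x^\top Px$.

At each step the algorithm chooses a model $\theta_t$ and a batch size $n_t$, and receives $n_t$ independent samples from $\mathcal D(\theta_t)$. It may use at most $T$ steps and $N$ samples in total. It is *$\varepsilon$-accurate* on a class if its output satisfies $\mathbb E\mathcal L(\hat\theta)-\inf\mathcal L\le\varepsilon$ on every instance in the class. Throughout, $\varepsilon$ is smaller than a universal constant.

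### 2.1 Previous algorithms

PerfGD takes finite differences of the parameters of $\mathcal D(\theta)$. Without a parametric model, one can take differences of the loss itself. We will use the following batched version. Each occurrence of $\hat f$ is a fresh unbiased estimate of a function $f$, obtained from one deployment.

**Algorithm 1: Finite differences.** Input: a point $x$, a matrix $B\succ0$, and an integer $q\ge1$.

1. Set $a_0=0$, $n=18dq$ and $J=\lceil\lambda^2\rceil$.
2. For $j=0,\dots,J-1$, draw independent directions $U_1,\dots,U_n$ and set
$$D_i=\frac{\hat f(x+BU_i)-\hat f(x-BU_i)}2,\qquad a_{j+1}=a_j+\frac1n\sum_i\big(D_i-\langle a_j,U_i\rangle\big)U_i .$$
3. Return $B^{-1}a_J$.

The directions are either standard Gaussian or uniform on the sphere of radius $\sqrt d$.

### 2.2 Why are finite differences not enough?

Write $\theta=(x,y)$ and consider the following simplified form of the example in [RH26]:
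$$\max\{\|Wx-y\|-2\varepsilon,\ \varepsilon\|x-u\|^2\},$$
where $W$ and $u$ are unknown. The target $u$ is visible only in a tube of radius $O(\varepsilon)$ around $y=Wx$. A learner who does not know $W$ must take steps of size $\varepsilon$ to remain in the tube, and then sees differences of size at most $O(\varepsilon^2)$. This leads to the rate $\varepsilon^{-4}$.

Longer steps require learning the $d^2$ entries of $W$. A deployment reveals only $O(\log N)$ bits, however large its batch. This suggests a threshold at $d^2$. To attain it, we must learn the shape of an arbitrary convex loss from only $\tilde O(d)$ gradients.

## 3 General formulation of PerfCut

Our algorithm, PerfCut, first extends the loss to $\mathbb R^d$. After an affine change of variables, $\Theta$ contains the unit ball and lies in the ball of radius $d$. Let $\|\cdot\|_\Theta$ be its gauge, and set
$$\pi(x)=\max\Big\{1,\frac{\|x\|_\Theta}{1-\varepsilon}\Big\},\qquad f(x)=\pi(x)\,\mathcal L\Big(\frac x{\pi(x)}\Big)+\frac2\varepsilon(\pi(x)-1).$$
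By [FHLM24, Lemma 4], $f-(\pi-1)/\varepsilon$ is convex. Hence $f$ is convex, and its linear growth makes it $6/\varepsilon$-Lipschitz. Also $f(x)\ge\mathcal L(x/\pi(x))$, with equality on $(1-\varepsilon)\Theta$. So $f$ has a minimizer $x^*\in(1-\varepsilon)\Theta$, and $f^*=f(x^*)\le\inf\mathcal L+\varepsilon$.

### 3.1 Algorithm description

Fix an integer $q\in[1,d]$ and the parameters
$$c=\lambda^{-9},\quad\alpha=\lambda^{-20},\quad\gamma=\lambda^{-24},\quad K=\lceil d\lambda^{26}\rceil,\quad s=\alpha\sqrt{q/d},\quad\delta=s^2\varepsilon .$$
Let $p_1=(d/\varepsilon)^{20}$, $p_0=1/p_1$, $M=p_1^2$ and $\mathcal P=\{P:p_0I\preceq P\preceq p_1I\}$.

To compute $\hat f(x)$, deploy $x/\pi(x)$ with batch size $\lceil\lambda^2/\delta^2\rceil$. Replace each observed loss by a Bernoulli variable with that mean, and substitute the average for $\mathcal L$ in the formula for $f$. The estimate is unbiased, and its law depends on $\mathcal D$ only through $\mathcal L$.

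We identify an affine function on $\mathbb R^d$ with its coefficient vector in $\mathbb R^{d+1}$.

**Algorithm 2: Cut.** Input: $\mu\in\Theta$, $P\in\mathcal P$, and $Q\succ0$ of size $d+1$. Let $A=P^{-1/2}$.

1. Draw $\omega\sim\mathrm{Unif}[1,2]$ and $X\sim\mathcal N(\mu,(1+\omega^2)P^{-1})$.
2. Draw standard Gaussian vectors $g_1,\dots,g_J$ and measure the local curvature:
$$\hat\kappa_i=\hat f(X+\lambda sAg_i)+\hat f(X-\lambda sAg_i)-2\hat f(X),$$
$$\hat\sigma=8\varepsilon\pi(X)+2s^{-2}\max\{0,\hat\kappa_1,\dots,\hat\kappa_J\}.$$
3. Let $\hat y$ be the output of Algorithm 1 at $X$, with $B=sA$ and Gaussian directions.
4. Set $v(x)=\langle\hat y,X-x\rangle$ and return the affine function $u=wv$, where
$$1/w=\max\big\{\hat\sigma,\ |v(\mu)|,\ \|v\|/M,\ \gamma^{-1/2}\|v\|_{Q^{-1}}\big\}.\tag{1}$$

We describe the outer loop for a finitely supported prior on $\mathcal L$. The minimax theorem will remove the prior. Let $\bar{\mathbb E}_t$ denote expectation over a loss drawn from the posterior before round $t$ and a run of $\mathrm{Cut}(\mu,P,Q_t)$ on that loss. Computing it uses no deployments.

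**Algorithm 3: PerfCut.** Set $Q_1=I/(2d^2K)$. For $t=1,\dots,K$:

1. Choose $(\mu_t,P_t)\in\Theta\times\mathcal P$ solving
$$\mu=\mathrm{proj}_\Theta\big(\mu-\bar{\mathbb E}_t[w\hat y]\big),\qquad P=\mathrm{clip}(dH/c),\tag{2}$$
where $H$ is the symmetric part of $\bar{\mathbb E}_t[w\hat y(X-\mu)^\top]P$, and clip truncates eigenvalues to $[p_0,p_1]$.
2. Run $\mathrm{Cut}(\mu_t,P_t,Q_t)$ to obtain $X_t$ and $u_t$. Update the posterior and set $Q_{t+1}=Q_t+u_tu_t^\top$.

Return $X_t/\pi(X_t)$ for a uniformly random $t$.

### 3.2 Derivation

Equation (2) makes the predicted value of the next cut at most $c$ everywhere on $\Theta$. By convexity, its actual value at $x^*$ is typically much larger than $c$ unless $X_t$ is nearly optimal. Affine functions have only $d+1$ coefficients, so this discrepancy cannot last for more than $\tilde O(d)$ rounds.

The difficulty is that the error of a cut at $x^*$ grows with $\|\mu_t-x^*\|_{P_t}$. The equation for $P$ bounds this distance by about $d$ times the *predicted* absolute value of the cut at $x^*$. Convexity bounds the *observed* absolute values, because the cuts are almost nonnegative at $x^*$. Lemma 9 shows that predicted and observed totals agree, even though individual values may be heavy-tailed.

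## 4 Theoretical results

We begin with the accuracy of a single cut.

**Lemma 1.** *Fix the loss and the input of Algorithm 2, and let $\Delta=f(X)-f^*$.*

*(a) We have $u(x^*)\ge w\Delta-e$, where $e\ge0$ and $\mathbb Ee=O\big(\alpha(1+\|\mu-x^*\|_P/d)\big)$.*

*(b) With probability at least $0.9$, the first three terms in (1) are $O(\lambda^8(\Delta+\varepsilon))$.*

This gives our bound above the threshold.

**Theorem 2.** *For every convex body $\Theta\subset\mathbb R^d$ and every integer $q\in[1,d]$, there is an algorithm which is $\varepsilon$-accurate for all convex performative losses and uses*
$$T=\tilde O(qd^2)\ \text{ deployments}\qquad\text{and}\qquad N=\tilde O\Big(\frac{d^4}{q\varepsilon^2}\Big)\ \text{ samples}.$$

Below the threshold, the dependence on $\varepsilon$ is different.

**Theorem 3.** *Let $d$ exceed a universal constant and let $T\le d^2/\lambda^3$. Every $\varepsilon$-accurate algorithm with at most $T$ deployments needs*
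$$N=\Omega\Big(\frac{d^2}{\lambda^2\varepsilon^3}+\frac{d^3}{\lambda^8T\varepsilon^4}\Big)\ \text{ on the smooth class},\qquad N=\Omega\Big(\frac{d^2}{\lambda^2\varepsilon^4}\Big)\ \text{ on the Lipschitz class}.$$
*This holds even if $\mathcal D(\theta)$ is known to be Bernoulli and $\ell(z;\theta)=z$.*

Standard methods, suitably tuned, match these bounds.

**Proposition 4.** *On the smooth class, for every integer $k\in[\varepsilon^{-1/2},\varepsilon^{-1}]$, accuracy $\varepsilon$ is attainable with $\tilde O(dk)$ deployments and $\tilde O(d^2/(k\varepsilon^4))$ samples. On the Lipschitz class, it is attainable with $O(d/\varepsilon^2)$ deployments and $O(d^2/\varepsilon^4)$ samples.*

**Corollary 5.** *On either class, $\tilde O(d^2)$ deployments suffice for a sample bound $\tilde O(\mathrm{poly}(d)/\varepsilon^2)$. With at most $d^2/\lambda^3$ deployments, no bound $\tilde O(\mathrm{poly}(d)/\varepsilon^{a})$ with a constant $a<4$ is possible.*

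The corollary follows from Theorem 2 with $q=1$, and from Theorem 3, which gives $N=\tilde\Omega(d/\varepsilon^4)$ on both classes.

## 5 Applying the results

### 5.1 Smooth losses

The analysis of PerfGD assumes a bounded loss and a smooth convex performative loss. Under these assumptions, take $\varepsilon=d^{-7/4}$. Just below the threshold, $\tilde\Theta(d^8)$ samples are needed. Multiplying the number of deployments by a polylogarithmic factor lowers this to $\tilde O(d^{7.5})$. Since our hard instances are Bernoulli, knowing a one-parameter family for the data does not remove the threshold.

### 5.2 Pricing

Let $\theta\in[0,1]^d$ be the prices of $d$ goods. Each customer buys at most one, recorded by $z\in\{0,e_1,\dots,e_d\}$, and $\ell(z;\theta)=1-\theta^\top z$. If expected revenue is concave, Theorem 2 finds $\varepsilon$-optimal prices with $\tilde O(d^2)$ price lists and $\tilde O(d^4/\varepsilon^2)$ customers. No model of demand is required.

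## 6 Conclusion

We showed that $\tilde\Theta(d^2)$ deployments are necessary and sufficient to optimize a convex performative loss at the rate $\varepsilon^{-2}$, and we found the sample cost of using fewer. Two questions remain. The first is the right power of $d$ at $T=\tilde O(d^2)$, where our bound is $d^4/\varepsilon^2$ and the unrestricted lower bound of [RH26] is $d^{5/2}/\varepsilon^2$. The second is whether Theorem 2 can be achieved in polynomial time.

---

In the proofs, a quantity is *polynomial* if it is at most $(d/\varepsilon)^{O(1)}$, and *negligible* if it is at most $e^{-\Omega(\lambda^2)}$. A negligible quantity times a polynomial one is negligible. Since $\varepsilon$ is small, $\lambda$ is large, and $o(1)$ refers to $\lambda\to\infty$. In upper bounds it suffices to reach accuracy $O(\varepsilon)$.

## A Finite differences and proof of Proposition 4

**Lemma 6.** *In Algorithm 1, let $a^*=\mathbb E[DU]$. Suppose that $\|D-\langle a,U\rangle\|_{L^4}\le\nu$ for some vector $a$. Then $\mathbb Ea_J=a^*$, and for every unit vector $e$,*
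$$\mathbb E\langle a_J-a^*,e\rangle^2\le\frac{2\nu^2}{dq}+2^{-J}\|a^*\|^2 .$$

*Proof.* Both choices of $U$ satisfy $\mathbb EUU^\top=I$ and $\mathbb E\langle U,e\rangle^4\le3$. Thus $\mathbb E[a_{j+1}\mid a_j]=a^*$. With $\rho=D-\langle a,U\rangle$, we have $\|a^*-a\|=\|\mathbb E\rho U\|\le\nu$. Write
$$D-\langle a_j,U\rangle=\rho+\langle a-a^*,U\rangle+\langle a^*-a_j,U\rangle .$$
Let $V_j=\sup_e\mathbb E\langle a_j-a^*,e\rangle^2$. Cauchy–Schwarz gives
$$V_{j+1}\le\frac{15\nu^2+9dV_j}{18dq}\le\frac{\nu^2}{dq}+\frac{V_j}2 ,$$
and iterating proves the claim. ∎

*Proof of Proposition 4.* Use spherical directions, $B=hI/\sqrt d$, and batch size $n$ to estimate $\mathcal L$. We work on the ball of radius $1/2$. Then $B^{-1}a^*=\nabla\mathcal L_h$, where $\mathcal L_h$ is the average of $\mathcal L$ over a ball of radius $h$ [FKM05].

In the smooth case, $\mathcal L_h$ is convex and $1$-smooth, and $|\mathcal L_h-\mathcal L|\le h^2/2$. Take $a=B\nabla\mathcal L$. The noiseless part of $D-\langle a,U\rangle$ is odd and $h^2/\sqrt d$-Lipschitz in $U$. Concentration on the sphere gives $\nu=O(h^2/\sqrt d+n^{-1/2})$. By Lemma 6, the gradient estimate has total variance
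$$\sigma^2=O\big(h^2+d/(h^2n)\big).$$
After $k$ steps, accelerated stochastic approximation has expected error $O(k^{-2}+\sigma/\sqrt k)$ [Lan12]. Choose $h^2=k\varepsilon^2$ and $n=\lceil d/(k^2\varepsilon^4)\rceil$. The error is $O(\varepsilon)$, and each step uses $36dJ$ deployments.

In the Lipschitz case, take $h=\varepsilon$ and $n=\lceil d/\varepsilon^2\rceil$, and use the single-direction estimate $B^{-1}DU$. As in [Sha17], concentration bounds its second moment by $O(d+d^2/(h^2n))=O(d)$. Projected stochastic gradient descent reaches error $O(\varepsilon)$ in $O(d/\varepsilon^2)$ steps. ∎

## B Proof of Lemma 1

Define
$$\kappa(g)=f(X+sAg)+f(X-sAg)-2f(X),\qquad f_s(x)=\mathbb E_gf(x+sAg),$$
where $g$ is standard Gaussian. The function $\kappa$ is even, convex and nonnegative, and $\kappa(0)=0$. Put $y=\nabla f_s(X)$, $\xi=\hat y-y$ and $\bar\kappa=\mathbb E_g\kappa(2g)$. Since $f-\pi/\varepsilon$ is convex,
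$$\pi(X+sAg)+\pi(X-sAg)\le2\pi(X)+\varepsilon\kappa(g).\tag{3}$$

Condition on $X$. By Hoeffding's inequality, $|\hat f(x)-f(x)|\le\delta\pi(x)$ except with negligible probability. Hence, with the same exception,
$$s^{-2}\max_i\kappa(\lambda g_i)\le\hat\sigma\le16\varepsilon\pi(X)+4s^{-2}\max_i\kappa(\lambda g_i).\tag{4}$$

**Part (a).** Let $k$ be a median of $\kappa(\lambda g)$. Since $f$ is Lipschitz, $\kappa(g)/\|g\|$ and $k$ are polynomial, uniformly in $X$. By (4), $k\le s^2\hat\sigma$ except with negligible probability. We always have $\hat\sigma\ge8\varepsilon\pi(X)$. Therefore
$$\mathbb E\big[(k+\delta\pi(X))^2/\hat\sigma^2\mid X\big]=O(s^4).\tag{5}$$

The symmetric convex set $\{g:\kappa(\lambda g)\le k\}$ has Gaussian measure at least $1/2$, so it contains the ball of radius $1/2$. By Gaussian concentration, its dilate by $\lambda/2$ has negligible complement. Thus $\kappa(2g)\le k$ except with negligible probability, and $\|\kappa(2g)\|_{L^4}\le k+\delta$.

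Apply Lemma 6 with $a=sAy_0$, where $y_0\in\partial f(X)$. Gaussian integration by parts gives $a^*=sAy$. By convexity, the noiseless part of $D-\langle a,g\rangle$ is at most $\kappa(g)/2$ in absolute value. Using (3) for the noise, we may take $\nu=O(k+\delta\pi(X))$. Given $X$, the variables $\xi$ and $\hat\sigma$ are independent. As $s^2/(dq)=\alpha^2/d^2$, equation (5) gives, for every vector $z$,
$$\mathbb E\Big[\frac{\langle\xi,z\rangle^2}{\hat\sigma^2}\,\Big|\,X\Big]=O\Big(\frac{\alpha^2\|z\|_P^2}{d^2}\Big),\qquad\mathbb E\Big[\frac{\bar\kappa}{\hat\sigma}\,\Big|\,X\Big]=O(s^2).\tag{6}$$

For $X'=X+sAg$, convexity gives
$$\langle\nabla f(X'),X'-x^*\rangle\ge f(X')-f^*,\qquad\langle\nabla f(X'),sAg\rangle\le f(X+2sAg)-f(X').$$
Subtracting and averaging over $g$ yields $\langle y,X-x^*\rangle\ge\Delta-\bar\kappa$. So (a) holds with
$$e=\big(|\langle\xi,X-x^*\rangle|+\bar\kappa\big)/\hat\sigma,$$
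by (6) and $\mathbb E\|X-\mu\|_P^2\le5d$.

**Part (b).** We first prove a one-dimensional fact.

**Lemma 7.** *Let $\varphi\ge\varepsilon$ be convex and polynomially bounded on $[0,3]$. Let $\beta\in(0,1)$, $\Gamma=C\lambda/\beta$ for a large constant $C$, and $b\le1/\Gamma$. For $\omega\sim\mathrm{Unif}[1,2]$, with probability at least $1-\beta$,*
$$\varphi(\omega+b)+\varphi(\omega-b)-2\varphi(\omega)\le6\Gamma^2b^2\varphi(\omega).$$

*Proof.* As $\log\varphi$ has at most two monotone pieces, $\int|\varphi'|/\varphi=O(\lambda)$. The function $\zeta=\operatorname{arsinh}(\varphi'/\varepsilon)$ is monotone and has range $O(\lambda)$ on $[1/2,5/2]$. By Markov's inequality, with probability at least $1-\beta$,
$$|\varphi'(\omega)|\le\Gamma\varphi(\omega),\qquad\zeta(\omega+b)-\zeta(\omega-b)\le\Gamma b\le1 .$$
The second difference is then at most
$$b\big(\varphi'(\omega+b)-\varphi'(\omega-b)\big)\le3\Gamma b^2\big(\varepsilon+|\varphi'(\omega)|\big)\le6\Gamma^2b^2\varphi(\omega).\qquad∎$$

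Let $F=f-f^*+\varepsilon$ and $\tau=\sqrt{1+\omega^2}$. Represent $X$ as $\mu+A(g'+\omega g'')$, with $g',g''$ independent standard Gaussians. Their norms are polynomial except with negligible probability. Apply Lemma 7 to $F$ along this line, with $b=4\lambda s$ and $\beta=1/(100J)$. Except with probability $\beta$ plus a negligible term,
$$\kappa(4\lambda g'')=O(\lambda^8s^2F(X)).$$

Given $(X,\omega)$, the vector $g''$ is Gaussian with covariance $I/\tau^2$. For two conditionally independent copies, $g=\tau(g_1''-g_2'')/\sqrt2$ is standard Gaussian and independent of $(X,\omega)$. Since $\sqrt2\tau\le4$, evenness and convexity give
$$\kappa(\lambda g)\le\tfrac12\kappa(4\lambda g_1'')+\tfrac12\kappa(4\lambda g_2'').$$
Also $\varepsilon\pi(X)\le3F(X)$, because $f\ge2(\pi-1)/\varepsilon$ and $f^*\le1$. A union bound over the $J$ directions in (4) gives $\hat\sigma=O(\lambda^8F(X))$ with probability $0.98-o(1)$.

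Next let $F_s=f_s-f^*+\varepsilon$. Apply the bound $\int|\varphi'|/\varphi=O(\lambda)$ to $F_s$ along the rays $\tau\mapsto\mu+\tau Ag$. Since $\tau$ has bounded density, $|\langle y,X-\mu\rangle|=O(\lambda F_s(X))$ with probability $0.99$.

Finally, by (6) and Markov's inequality, with probability $1-o(1)$ we have
$$F_s(X)\le F(X)+s\hat\sigma,\quad|\langle\xi,X-\mu\rangle|\le\hat\sigma,\quad\|\xi\|\le\sqrt{p_1}\,\hat\sigma,\quad\|X\|\le(d/\varepsilon)^{11}.$$
On these events $|v(\mu)|=O(\lambda^8F(X))$ and $\|v\|\le M\hat\sigma$. This proves (b). ∎

## C Proof of Theorem 2

We need two lemmas. The first describes the solutions of (2).

**Lemma 8.** *Equation (2) has a solution. Every solution satisfies, for all $x\in\Theta$,*
$$\bar{\mathbb E}_tu(x)\le c,\qquad\frac{\|\mu-x\|_P}d\le\frac\lambda c\big(\bar{\mathbb E}_t|u(x)|+3\big).$$

*Proof.* Fix $\omega$, the underlying standard Gaussians and the Bernoulli outcomes. The cut and the probability of those outcomes are then continuous in $(\mu,P)$. Since $\|u\|\le M$, dominated convergence shows that the right sides of (2) are continuous. Brouwer's theorem gives a solution. By the measurable selection theorem, it can be chosen measurably in the history.

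At a solution, $H$ and $P$ have a common eigenbasis. Let $e$ be a unit vector in this basis, with $Pe=pe$. Since $w\|y\|\le\varepsilon^{-2}$, Cauchy–Schwarz and (6) give
$$|e^\top He|=\big|\bar{\mathbb E}_t[w\langle\hat y,e\rangle\langle X-\mu,Pe\rangle]\big|\le\big(\varepsilon^{-2}+O(\alpha\sqrt p/d)\big)\sqrt{5p}.$$
For $p=p_1$ this is less than $cp_1/d$, so no eigenvalue is clipped from above. For $p=p_0$ it is $O(\varepsilon^8d^{-10})$. Consequently
$$\frac cdP-\frac1{4d^2}I\preceq H\preceq\frac cdP .$$

The projection equation gives $\langle\bar{\mathbb E}_t[w\hat y],\mu-x\rangle\le0$. Hence
$$\bar{\mathbb E}_tu(x)\le\bar{\mathbb E}_t[w\langle\hat y,X-\mu\rangle]=\operatorname{tr}(P^{-1}H)\le c .$$

For the second claim, put $z=\mu-x$ and $R=\|z\|_P$. We may assume $R\ge1$. Given $\omega$, the variable $\langle X-\mu,Pz\rangle$ is centered Gaussian with variance at most $5R^2$. Also $|u(\mu)|\le1$, and $|u(x)|$ is polynomial. Truncating the Gaussian at $\lambda R$,
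$$\frac cdR^2-1\le z^\top Hz=\bar{\mathbb E}_t\big[(u(x)-u(\mu))\langle X-\mu,Pz\rangle\big]\le\lambda R\big(\bar{\mathbb E}_t|u(x)|+1\big)+R .$$
Dividing by $R$ finishes the proof. ∎

Now draw $\mathcal L$ from the prior and run PerfCut. For the analysis, also draw a *ghost cut* $u_t'$ from the law defining $\bar{\mathbb E}_t$, using fresh randomness. Given the earlier observations and ghosts, $u_t$ and $u_t'$ are independent and identically distributed. Put
$$S(x)=\sum_t\big(|u_t(x)|+|u_t'(x)|\big).$$

**Lemma 9.** *Let $\varphi:\mathbb R\to\mathbb R$ be $1$-Lipschitz. Except with negligible probability, simultaneously for all $x\in\Theta$,*
$$\Big|\sum_{t=1}^K\big[\varphi(u_t(x))-\varphi(u_t'(x))\big]\Big|\le O(\lambda^2\sqrt\gamma)\,(S(x)+1)+6 .$$

*Proof.* Draw independent fair signs $\chi_t$. Set $(v_{2t-1},v_{2t})=(u_t,u_t')$ if $\chi_t=1$, and swap the pair otherwise. By exchangeability, $\chi_t$ remains fair given the past and $(v_{2t-1},v_{2t})$. Let $G_i=Q_1+\sum_{j<i}v_jv_j^\top$. For $i\in\{2t-1,2t\}$ we have $G_i\succeq Q_t$, so (1) gives $\|v_i\|_{G_i^{-1}}^2\le\gamma$.

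*Step 1: a short code for $x$.* Write $\bar x=(x,1)$, $a_i=\langle v_i,\bar x\rangle$ and $S=S(x)$. Fix a scale $B\ge1/K$. Starting from $\hat x=0$, process $i=1,\dots,2K$ as follows.

- While $|\langle v_i,\bar x-\hat x\rangle|>B$, add $\pm BG_i^{-1}v_i/\|v_i\|_{G_i^{-1}}^2$ to $\hat x$, using the sign of this inner product. Record $i$ and the sign.
- Set $b_i^B=\langle v_i,\hat x\rangle$ if this exceeds $2B$ in absolute value, and $b_i^B=0$ otherwise.
- Replace $\hat x$ by the minimizer of $z\mapsto\|z-\hat x\|_{G_i}^2+(\langle v_i,z\rangle-b_i^B)^2$.

The list of records is the *code*. Together with $v_1,\dots,v_i$, it determines $b_i^B$ without reference to $x$. Checking the two cases in the second operation gives
$$|a_i-b_i^B|\le3B,\qquad(a_i-b_i^B)^2\le3B|a_i|,\qquad b_i^B\ne0\ \Rightarrow\ |a_i|>B.\tag{7}$$

Consider the potential $\|\bar x-\hat x\|_{G_i}^2$, which starts at most $1/K$. Each recorded correction lowers it by at least $B^2/\gamma$. The quadratic in the third operation equals its nonnegative minimum plus $\|z-\hat x_{\rm new}\|_{G_{i+1}}^2$. So that operation raises the potential by at most $(a_i-b_i^B)^2$. By (7), the code has length at most
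$$\gamma(1/K+3BS)/B^2\le3\gamma(S+1)/B .$$

*Step 2: chaining.* Use the scales $B=2^j/K$ for $j\ge0$. The $a_i$ are polynomial, so $b^B\equiv0$ after $O(\lambda)$ scales. Replacing $a_i$ by $b_i^{1/K}$ changes the sum in the lemma by at most $6$. It remains to bound, at each scale,
$$Z_B=\sum_t\chi_t(\Delta_{2t-1}-\Delta_{2t}),\qquad\Delta_i=\varphi(b_i^B)-\varphi(b_i^{2B}).$$
By (7), $|\Delta_i|\le9B$, and the number $n$ of nonzero $\Delta_i$ is at most $S/B$.

For a fixed pair of codes, the coefficients of the $\chi_t$ are predictable. The exponential supermartingale for fair signs gives, for fixed $V,\rho>0$,
$$\mathbb P\Big(|Z_B|>\sqrt{2V\rho},\ \ \sum_t(\Delta_{2t-1}-\Delta_{2t})^2\le V\Big)\le2e^{-\rho}.$$
There are at most $(8K)^k$ pairs of codes of total length $k$, and $Z_B=0$ if $k=0$. Take $V=162B^2n$ and $\rho=k\lambda^2$. A union bound over the scales, $n\le2K$, $k\ge1$ and the codes has negligible total probability. Outside this event, for every $x$,
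$$|Z_B|=O(\lambda B\sqrt{nk})=O(\lambda\sqrt\gamma)(S+1).$$
Summing over the scales proves the lemma. ∎

*Proof of Theorem 2.* Write $w_t,\Delta_t,e_t$ for the quantities of Lemma 1 in round $t$, and set
$$Y=\mathbb E\sum_t|u_t(x^*)|,\qquad Y'=\mathbb E\sum_t|u_t'(x^*)| .$$
Lemma 9 is uniform in $x$, so it applies to the random point $x^*$. Note that $\lambda^2\sqrt\gamma=\lambda^{-10}$. With $\varphi=|\cdot|$, it gives $Y'\le2Y+O(1)$.

A ghost is independent of $x^*$ given the history, so Lemma 8 applies to $u_t'(x^*)$. Its first inequality, together with Lemma 9 for $\varphi(a)=a$, gives
$$\mathbb E\sum_tu_t(x^*)\le cK+O(\lambda^{-10})(Y+K).\tag{8}$$
Its second inequality, together with Lemma 1(a), gives
$$\mathbb E\sum_te_t=O(\alpha\lambda/c)(Y'+K)=O(\lambda^{-10})(Y+K).\tag{9}$$
Since $u_t(x^*)\ge-e_t$, we have $|u_t(x^*)|\le u_t(x^*)+2e_t$. Then (8) and (9) imply $Y\le K$. Substituting back and using Lemma 1(a),
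$$\mathbb E\sum_tw_t\Delta_t\le2cK .\tag{10}$$

If the last term attains the maximum in (1), then $\det Q_{t+1}=(1+\gamma)\det Q_t$. As $\|u_t\|\le M$, this happens in only $O(d\lambda/\gamma)=O(K/\lambda)$ rounds. In any other round, the event of Lemma 1(b) and $\Delta_t>\varepsilon$ together imply $w_t\Delta_t=\Omega(\lambda^{-8})$. By (10), there are $O(K/\lambda)$ such rounds in expectation. Hence at least $0.8K$ rounds have $\Delta_t\le\varepsilon$ in expectation. The output therefore satisfies $\mathcal L(\hat\theta)\le f^*+\varepsilon$ with probability at least $0.8$.

PerfCut uses $O(KJdq)=\tilde O(qd^2)$ deployments, each with $\tilde O(d^2/(q^2\varepsilon^2))$ samples. These numbers do not depend on the prior. Let $N_0$ be the total number of samples.

It remains to remove the prior. Convex functions $\Theta\to[0,1]$ are uniformly Lipschitz on $(1-\varepsilon)\Theta$, where all deployments lie. Their restrictions therefore have a finite net in the supremum norm, at precision $1/(100N_0)$. Consider the randomized algorithms with the above budgets that deploy in this set and use only the Bernoulli outcomes. Their vectors of success probabilities on the net form a convex set. For every prior, some vector in this set has mean at least $0.8$. By the finite-dimensional minimax theorem, a single algorithm succeeds with probability at least $0.79$ on every member of the net.

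Coupling the Bernoulli outcomes shows that this algorithm has error $O(\varepsilon)$ with probability at least $0.78$ on every convex loss. Run it $O(\lambda)$ times, test each output with one batch of $O(\lambda/\varepsilon^2)$ samples, and return the best. The expected error is $O(\varepsilon)$. ∎

## D Proof of Theorem 3

### D.1 The hard instances

Let $m=\lfloor d/2\rfloor$ and write $\theta=(x,y)\in\mathbb R^m\times\mathbb R^m$, ignoring any remaining coordinate. Let $\eta=C_1\varepsilon$, with $C_1$ chosen at the end. We use two lengths $h\le r\le0.1$:

- In the Lipschitz case, $h=r=\eta$.
- In the smooth case, $r^2=\eta$ and $h^2=\min\{\eta,\ \lambda^6\eta^2T/m\}$.

Both bounds follow if we show that no $\varepsilon$-accurate algorithm has
$$N\le\frac{m^2}{\lambda^2\eta^2h^2}.\tag{11}$$
Assume that one does. Then $N$ and $1/h$ are polynomial.

Let $W\in\mathbb R^{m\times m}$ have independent $\mathcal N(0,1/m)$ entries, conditioned on $\|W\|\le3$. Independently, let $u\sim\mathcal N(0,I/(100m))$. In this appendix $z=Wx-y$, so $\|z\|\le4$.

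We also use an independent random field $\Xi$ on $\mathbb R^m$. If $h=r$, set $\Xi=0$. Otherwise, let $s_j=2^{j/2}h$ for $0\le j\le j_*$, where $j_*$ is the last index with $s_j\le r$. Set $\Xi=\sum_j\Xi_j$, where the $\Xi_j$ are independent centered Gaussian fields with
$$\mathbb E\,\Xi_j(z)\Xi_j(z')=\sigma_j^2\exp\Big(-\frac{\|z-z'\|^2}{4s_j^2}\Big),\qquad\sigma_j=\frac{s_j^2}{\lambda^2\sqrt m}.$$

For unit vectors $e$, the process $e^\top\nabla^2\Xi_j(z)e$ has standard deviation $O(\sigma_j/s_j^2)$. Its $L^2$ increments are $O(\sigma_j/s_j^2)(\|z-z'\|/s_j+\|e-e'\|)$. Dudley's entropy bound on $\|z\|\le4$, applied to this process and to $\Xi_j$, gives
$$\mathbb E\sup\|\nabla^2\Xi_j\|=O(\lambda^{-3/2}),\qquad\mathbb E\sup|\Xi_j|=O(s_j^2\lambda^{-3/2}).$$
There are $O(\lambda)$ scales. So the following event has probability $1-o(1)$ as $d\to\infty$:
$$\mathcal E=\big\{\|u\|\le1/8,\quad\sup|\Xi|\le r^2/2,\quad\sup\|\nabla^2\Xi\|\le1\big\}.$$

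Let $\psi(t)=\int_0^t\min\{1,\max\{0,v\}\}\,dv$. Let $\chi$ equal the identity on $[-1,1]$, with $|\chi|\le2$ and with $\chi'$ bounded and Lipschitz. Put $w=-2\langle u,x\rangle+\Xi(z)/r^2$, and define
$$\begin{aligned}
&\text{Lipschitz case:}&a&=\|z\|/r-2,&b&=\|x\|^2+\chi(w);\\
&\text{smooth case:}&a&=2\|z\|^2/r^2-2,&b&=\|x\|^2+\|z\|^2/r^2+\chi(w).
\end{aligned}$$
For a small universal constant $c_0$, the instance is
$$\mathcal L(\theta)=\tfrac12+c_0\eta\big(b+\psi(a-b)\big),\qquad\mathcal D(\theta)=\mathrm{Bernoulli}(\mathcal L(\theta)).$$

Three facts hold for all $u$ and $\Xi$. First, $\mathcal L\in[1/4,3/4]$. Second, $\partial\mathcal L/\partial w$ is $O(\eta)$ and is $O(\eta)$-Lipschitz in $w$. Third, outside the *tube* $\|z\|\le6r$ we have $a-b\ge1$, so $\mathcal L$ does not depend on $w$ there.

On $\mathcal E$ the instance belongs to the required class. Indeed $\chi(w)=w$, so $a$ and $b$ are convex. The map $(a,b)\mapsto b+\psi(a-b)$ is convex and nondecreasing in both arguments, so $\mathcal L$ is convex. The Lipschitz bound is immediate. In the smooth case, $\eta\nabla^2a$ and $\eta\nabla^2b$ are $O(1)$. The remaining Hessian term is $\eta\psi''\,\nabla(a-b)\nabla(a-b)^\top$, which vanishes outside the tube. Inside it, the bounds in $\mathcal E$ give $\|\nabla\Xi\|=O(r)$, hence $\|\nabla(a-b)\|^2=O(1/\eta)$.

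Still on $\mathcal E$, let $z^*$ minimize $\|z\|^2+\Xi(z)$ over $\|z\|\le4$, so that $\|z^*\|\le r$. The point $(u,Wu-z^*)$ has norm at most $1/2$, minimizes $b$, and satisfies $a\le b$. It therefore minimizes $\mathcal L$, and
$$\mathcal L(x,y)-\min\mathcal L\ge c_0\eta\|x-u\|^2 .\tag{12}$$

### D.2 Few deployments find few directions of the tube

The order of the outcomes within a batch can be simulated from their sum. We may thus assume that the algorithm observes only the counts $D=(S_1,\dots,S_T)$. Fix its random seed. There are at most $(N+1)^T$ transcripts $D$, and each determines all the models $\theta_t=(x_t,y_t)$ and batch sizes. Put $\theta_0=0$ and $z_t=Wx_t-y_t$.

**Lemma 10.** *With probability $1-o(1)$ over $W$, every transcript admits a subspace $E\subset\mathbb R^m$ with $\dim E\le4T\log(N+1)/m$ such that*
$$\|\Pi_{E^\perp}(x_t-x_{t'})\|\le5\|z_t-z_{t'}\|\qquad\text{for all }0\le t,t'\le T,$$
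*where $\Pi$ denotes orthogonal projection.*

*Proof.* Start from $E=\{0\}$, and add $x_t-x_{t'}$ to $E$ whenever a pair violates the inequality. Fix a transcript and a sequence of $k$ pairs, and first leave $W$ unconditioned. Given $W$ on the current $E$, the vector $z_t-z_{t'}$ is Gaussian with covariance $\rho^2I/m$, where $\rho=\|\Pi_{E^\perp}(x_t-x_{t'})\|$. Bounding its density by its maximum, it has norm less than $\rho/5$ with probability at most $(\sqrt e/5)^m\le e^{-m}$.

Conditioning on $\|W\|\le3$ at most doubles probabilities. So the probability that some transcript allows $k$ additions is at most
$$2(N+1)^T(T+1)^{2k}e^{-mk}.$$
This is $o(1)$ for $k=\lceil4T\log(N+1)/m\rceil$. ∎

Fix such a $W$. For each transcript, put $v_t=(\Pi_{E^\perp}+h\Pi_E)x_t$, and let $I$ be the set of deployments in the tube. Then
$$\|v_t-v_{t'}\|\le5\|z_t-z_{t'}\|+2h,\qquad\|v_t\|\le32r\quad(t\in I).\tag{13}$$
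Since $T\le d^2/\lambda^3$, we also have $\dim E\cdot\log(1/h)=O(m)$.

### D.3 The field can imitate the signal

Write $\mathsf P_sV(z)=\mathbb EV(z+sg)$ for standard Gaussian $g$.

**Lemma 11.** *Suppose $h<r$. There are maps $V_j:\mathbb R^m\to\mathbb R^m$ with $\sup\|V_j\|=O(\lambda s_j)$ such that, for all $t\in I$,*
$$v_t=\sum_j\mathsf P_{s_j}V_j(z_t)+e_t,\qquad\|e_t\|=O(\lambda h).$$

*Proof.* Let $U(z)=v_t$, where $z_t$ is a nearest point to $z$ among $t\in I$. A point at distance at least $\lambda s$ from $z_t$ is closer than $z_t$ to $z_t+sg$ with probability at most $e^{-\lambda^2/8}$. By (13) and a union bound, for every $s\ge h$,
$$\|U(z_t+sg)-v_t\|=O(\lambda s)\quad\text{except with negligible probability.}\tag{14}$$
As $U$ is bounded, $\|\mathsf P_hU(z_t)-v_t\|=O(\lambda h)$.

Set $\tilde V_j=U-\mathsf P_{s_j}U$ for $j<j_*$, and $\tilde V_{j_*}=U$. Since $\mathsf P_{s_j}\mathsf P_{s_j}=\mathsf P_{s_{j+1}}$, the sum $\sum_j\mathsf P_{s_j}\tilde V_j$ telescopes to $\mathsf P_hU$. For $j<j_*$, apply (14) at $s_j$ and $s_{j+1}$, using Markov's inequality for the second term of $\tilde V_j$. This shows that $\|\tilde V_j(z_t+s_jg)\|=O(\lambda s_j)$ except with negligible probability. For $j=j_*$ this bound always holds, by (13). Let $V_j$ equal $\tilde V_j$ where the bound holds, and zero elsewhere. The truncation changes the sum negligibly. ∎

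If $h=r$, take the sum to be empty and $e_t=v_t$. The bound $\|e_t\|=O(\lambda h)$ then follows from (13).

Next we express these maps as shifts of the field. Fix $j$, and let $\phi_t\in L^2(\mathbb R^m)$ be the square root of the density of $\mathcal N(z_t,s_j^2I)$. Let $\Pi_j$ project onto the span of $\{\phi_t:t\in I\}$, which has dimension at most $T$. We have
$$\langle\phi_t,\phi_{t'}\rangle^2=\exp\big(-\|z_t-z_{t'}\|^2/(4s_j^2)\big).$$
So the values of $\Xi_j$ at these points can be represented as $\sigma_j\langle\phi_t,G_j\phi_t\rangle$, where $G_j$ is a matrix of independent standard Gaussians on the span.

View the $i$th coordinate of $V_j$ as a multiplication operator $V_{j,i}$, and set $B_{j,i}=\Pi_jV_{j,i}\Pi_j$. Then
$$\langle\phi_t,B_{j,i}\phi_t\rangle=\mathsf P_{s_j}V_{j,i}(z_t),\qquad\sum_i\|B_{j,i}\|_F^2\le\sum_i\|V_{j,i}\Pi_j\|_F^2\le T\sup\|V_j\|^2 .\tag{15}$$

### D.4 The target remains uncertain

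Keep the seed and $W$ fixed. For a given transcript, the representation above gives a posterior density $\rho$ of $(u,G)$, where $G=(G_j)_j$. Up to a constant,
$$\log\rho=-50m\|u\|^2-\tfrac12\sum_j\|G_j\|_F^2+\sum_{t\in I}l_t(w_t).$$
Here $w_t$ is the value of $w$ at $\theta_t$, and $l_t$ is the binomial log-likelihood of $S_t$.

Draw $g\sim\mathcal N(0,I_m)$ and define a random shift $\zeta=(\zeta_u,(\zeta_j)_j)$ by
$$\zeta_u=\frac{(\Pi_{E^\perp}+h\Pi_E)g}{10\sqrt m},\qquad\zeta_j=\frac{r^2}{5\sqrt m\,\sigma_j}\sum_ig_iB_{j,i}.$$
By Lemma 11 and (15), this shift changes $w_t$ only by $\Delta_t=-\langle g,e_t\rangle/(5\sqrt m)$. Thus $\mathbb E_g\Delta_t^2=O(\lambda^2h^2/m)$.

We bound $\mathcal K_D=\mathbb E_g\mathrm{KL}(\rho\,\|\,\rho(\cdot+\zeta))$. The shift is symmetric, so terms linear in it vanish. The prior on $u$ contributes at most $m/2$. When $h<r$, equation (15) shows that the priors on the $G_j$ contribute
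$$O\Big(\sum_j\frac{r^4T\lambda^2s_j^2}{m\sigma_j^2}\Big)=O\Big(\frac{\lambda^6\eta^2T}{h^2}\Big)=O(m).$$

For the likelihood, let $p(w)$ be the Bernoulli mean at $\theta_t$ as a function of $w$, and let $p_t=p(w_t)$. Then
$$l_t(w_t)-l_t(w)=(S_t-n_tp_t)\big(\operatorname{logit}p_t-\operatorname{logit}p(w)\big)+n_t\mathrm{KL}(p_t\,\|\,p(w)).$$
The bounds on $\partial\mathcal L/\partial w$ give
$$l_t(w_t)-\frac{l_t(w_t+\Delta_t)+l_t(w_t-\Delta_t)}2\le O\big(\eta|S_t-n_tp_t|+n_t\eta^2\big)\Delta_t^2 .$$
Moreover $\eta\,\mathbb E\sum_t|S_t-n_tp_t|\le\eta\sqrt{NT}\le N\eta^2+T$. Averaged over transcripts, the likelihood therefore contributes
$$O\big((N\eta^2+T)\lambda^2h^2/m\big)=O(m),$$
by (11) and the bound on $T$. Altogether, $\mathbb E\mathcal K_D=O(m)$.

Let $\rho_u$ be the marginal density of $u$, and let $\mathsf h$ denote differential entropy. Data processing, followed by Gibbs' inequality for each fixed $u$, gives
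$$\mathcal K_D\ge-\mathsf h(\rho_u)-\mathbb E_{u,g}\log\rho_u(u+\zeta_u)\ge\mathsf h(\zeta_u)-\mathsf h(\rho_u).$$
Also $\mathsf h(\zeta_u)=\mathsf h(u)-\dim E\cdot\log(1/h)$, where $\mathsf h(u)$ is the prior entropy. Hence $\mathsf h(u\mid D)\ge\mathsf h(u)-O(m)$.

Gaussians maximize entropy for a given second moment. So the first block $\hat x$ of the output satisfies $\mathbb E\|\hat x-u\|^2\ge c_1$, for a universal constant $c_1>0$ that does not depend on $C_1$. Averaging over the seed and $W$ with Lemma 10 gives $\mathbb E\|\hat x-u\|^2\ge c_1/2$.

On the other hand, $\varepsilon$-accuracy and (12) control the error on $\mathcal E$. Its complement contributes $o(1)$, by Cauchy–Schwarz and $\|\hat x\|\le1$. Thus
$$\mathbb E\|\hat x-u\|^2\le\frac{\varepsilon}{c_0\eta}+o(1)=\frac1{c_0C_1}+o(1).$$
Taking $C_1=4/(c_0c_1)$ gives a contradiction for large $d$. So (11) is impossible, which proves Theorem 3. ∎
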